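\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\df}{\mathsf{d}}
\begin{document}

\title{Rate-Loss Exponents of Semantic-Aware Multi-Terminal Coding for Gaussian Mixtures with Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents observe a finite-valued semantic label in independent Gaussian noises and encode separately. A decoder recovers the label under logarithmic loss, and each observation with a mean square error that is a fixed fraction, less than one, of its noise variance. We ask how much sum rate is lost relative to a joint encoder. At high signal-to-noise ratio (SNR) the loss is exponentially small. We determine its exponent over all block codes, as a function of the required decay exponent of the semantic distortion, except at the jumps of this function. When the semantic requirement is mild, the exponent is attained either by letting the best agent detect the label before compressing, or by letting no agent detect, and an explicit inequality tells which. When the latter is strictly better, the loss exponent jumps as the semantic requirement is tightened. For identical agents at a fixed SNR we find a related threshold, where the loss changes from exponentially small to linear in the number of agents. The converses rest on a rigidity property of encoders that are nearly optimal for two mixture components at once.
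\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} semantic communication, a compressed signal often has two uses: it is reconstructed, and a hidden feature is inferred from it. Liu et al. \cite{Liu} modeled this as indirect source coding with two distortion constraints. Shi et al. \cite{Shi} introduced the multi-terminal (MT) version for Gaussian mixture sources, in which $L$ agents observe a discrete label in Gaussian noise. They gave an outer bound and a ``detect and compress'' scheme, where every agent estimates the label before quantizing. Their numerical results show the gap between the two shrinking with the signal-to-noise ratio (SNR), and favor detecting first in the setups tested. However, their outer bound for Gaussian mixtures does not use the separation of the encoders, so it cannot tell how much of the gap is unavoidable.

With one encoder, Gaussian mixtures are better understood \cite{Reznic,Weidmann}. Park et al. \cite{Park} analyzed a scheme that sends a hard label. Wang and G\"und\"uz \cite{Wang} showed that sampling the label from its posterior attains the Shannon lower bound (SLB) at distortions below the component variances. With several encoders, Zamir and Berger \cite{ZB} proved that the loss relative to joint encoding vanishes at high resolution. When only the hidden source is required, we have the Chief Executive Officer (CEO) problem \cite{BZV,Oohama}. It was solved under logarithmic loss by Courtade and Weissman \cite{CW}, and its rate loss for continuous sources was bounded by Atalik et al. \cite{Atalik}. Detection exponents of fine quantizers were studied in \cite{GH}. None of these works gives the size of the loss for a mixture whose observations are reconstructed at a finite rate per agent.

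We therefore ask: how closely can separate agents approach a joint encoder, and when should they detect the label first? Throughout, the noises are independent and each observation distortion is a fixed fraction $\theta_i\in(0,1)$ of the noise variance. The contributions are as follows.
\begin{enumerate}[a)]
\item Let the noise variances be $1/(g_i\rho)$ with $\rho\to\infty$, and let the semantic distortion be $e^{-\rho\kappa+o(\rho)}$ with $0\le\kappa<\sum_ig_i/8$. We give a finite-dimensional formula $\Lambda(\kappa)$ such that the loss is $e^{-\rho\Lambda(\kappa)+o(\rho)}$ at every continuity point of $\Lambda$. For small $\kappa$,
\[
\Lambda(\kappa)=\frac18\max\Big\{\max_ig_i,\ \sum_ig_i(1-\theta_i)\Big\}.
\]
The first term is attained by detecting first, and the second by compressing first.
\item We give one family of schemes that attains the whole trade-off, away from its jumps. An agent sends a coarse label when its observation and test-channel noise are jointly typical, and a fine description otherwise.
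\item For $L\to\infty$ identical agents with fixed noise variance $\sigma^2$, semantic exponents below $(1-\theta)/(8\sigma^2)$ per agent cost an exponentially small loss. Exponents between this value and $1/(8\sigma^2)$ cost a loss linear in $L$.
\end{enumerate}

Section \ref{S2} formulates the problem. Section \ref{S3} states the fundamental limits, Section \ref{S4} presents the coding scheme, and Section \ref{S5} concludes. The longer proofs are in the appendices.

Logarithms are natural, and bold symbols are vectors. We write $\phi_v$ for the density of $\N(0,v)$, $\phi=\phi_1$, $Q$ for the standard Gaussian tail, $H_2$ for binary entropy, and $\KL$ for relative entropy.

\section{Problem Formulation}\label{S2}
\subsection{System Model}
The semantic source $S$ takes the value $\ell\in\{1,\dots,M\}$ with probability $\omega_\ell>0$, where $M\ge2$. There are $L\ge2$ agents, and agent $i$ observes $X_i=S+\sigma_iN_i$. The $N_i$ are standard Gaussian, and are independent of each other and of $S$. The source is memoryless.

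A code of length $k$ maps each $X_i^k$ to an index $C_i$ in a finite set $\mathcal C_i$, and has sum rate $\frac1k\sum_i\log|\mathcal C_i|$. From $\bm C=(C_1,\dots,C_L)$, the decoder produces distributions $\hat s_t$ on the labels and estimates $\hat X_{i,t}$. As in \cite{Shi}, we require
\begin{equation}\label{constraints}
\frac1k\sum_{t=1}^k\E\log\frac1{\hat s_t(S_t)}\le D_S,\qquad
\frac1k\sum_{t=1}^k\E(X_{i,t}-\hat X_{i,t})^2\le D_{X_i}=\theta_i\sigma_i^2,
\end{equation}
where $0<\theta_i<1$. Let $R(D_S,\bm D_X)$ be the infimum of the sum rate over all such codes of all lengths.

We work with the normalized observations $Y_i=\lambda_iS+N_i$, where $\lambda_i=1/\sigma_i$. Their mean square error (MSE) constraints are $\theta_i$.

\begin{definition}
The \emph{rate loss} is $\Delta=R(D_S,\bm D_X)-R_0$, where $R_0$ is the SLB
\begin{equation}\label{R0}
R_0=h(\bm Y)-\frac12\sum_i\log(2\pi e\theta_i)=H(S)-H(S|\bm Y)+\frac12\sum_i\log\frac1{\theta_i}.
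\end{equation}
\end{definition}

\subsection{Joint Encoding and the Berger--Tung Bound}
Put $F(p)=H_2(p)+p\log M$. Suppose a decision $\hat S$ errs with probability at most $p\le1/2$. Giving mass $1-p$ to $\hat S$ and spreading the rest evenly yields logarithmic loss at most $F(p)$. In particular, $H(S|\hat S)\le F(p)$. Let $\pi(\bm y)$ be the label $\ell$ that minimizes $\|\bm y-\ell\bm\lambda\|$.

The next statement shows that $\Delta$ is the price of separate encoding. It is the known tightness of the SLB (see \cite{Wang}), together with a check of the semantic constraint.

\begin{proposition}\label{joint}
If $p_0=6Q(\|\bm\lambda\|/2)\le1/2$ and $D_S>F(p_0)$, then the optimal rate of a joint encoder under \eqref{constraints} is $R_0$.
\end{proposition}
\begin{proof}
The SLB is the converse. For achievability, let $S'$ have the law of $S$. Form $\tilde{\bm Y}$ by adding independent $\N(0,1-\theta_i)$ noises to $S'\bm\lambda$, and form $\bm Y$ by adding further $\N(0,\theta_i)$ noises. Draw $S$ from its posterior given $\bm Y$. Then $I(\bm Y;\tilde{\bm Y})=R_0$. Each of the events $\pi(\tilde{\bm Y})\ne S'$, $\pi(\bm Y)\ne S'$ and $\pi(\bm Y)\ne S$ has probability at most $p_0/3$, so $\PP\{\pi(\tilde{\bm Y})\ne S\}\le p_0$. The claim follows from the rate-distortion theorem and the continuity of $R_0$ in the $\theta_i$.
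\end{proof}

The hypothesis eventually holds in both asymptotic regimes below. For separate encoders we use the following standard bound, with its usual extension to continuous alphabets by quantization.

\begin{proposition}[Berger--Tung \cite{Berger}; cf. {\cite[Prop.~1]{Shi}}]\label{BT}
Let $U_i$ be obtained from $Y_i$ through independent test channels. Any distortions attained by functions of $\bm U$ can be approached by codes whose sum rates approach $I(\bm Y;\bm U)=I(S;\bm U)+\sum_iI(Y_i;U_i|S)$.
\end{proposition}

\section{Fundamental Limits of the Rate Loss}\label{S3}
\subsection{Characterization at High SNR}
In this subsection $L$, $M$, $\bm\omega$ and the $\theta_i$ are fixed, and $\lambda_i^2=g_i\rho$ with fixed $g_i>0$ and $\rho\to\infty$. Put
\[
G=\sum_ig_i,\qquad \Gamma=\sum_ig_i(1-\theta_i),\qquad g_*=\max_ig_i.
\]
Since $H(S|\bm Y)=e^{-\rho G/8+o(\rho)}$, semantic exponents above $G/8$ are impossible at any rate.

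\begin{definition}\label{defF}
For $r>0$ and $0<\theta<1$, let $a=\sqrt{1-\theta}$, $b=\sqrt\theta$ and $\bm\xi=(a,b)$. Let $\mathcal O_j\subset\mathbb R^2$ be the open disc of radius $r$ centered at $j\bm\xi$. The set $\mathcal F(r,\theta)$ consists of the following pairs $(A,B)$ and their swaps $(B,A)$:
\begin{enumerate}[(i)]
\item $\big(x^2,(1-x)^2\big)$, where $0\le x\le1$;
\item $\big(p^2,(a-p)^2+(b-q)^2\big)$, where $0\le p<ar$ and $(p,q)\in\mathcal O_0$;
\item $\big(p^2,(a-p)^2\big)$, where $0\le p<ar$ and $(p,q)\in\mathcal O_0\cap\mathcal O_1$ for some $q$.
\end{enumerate}
For $\tau>0$, put $r_i=\sqrt{2\tau/g_i}$ and define
\begin{align}
E(\tau)&=\inf_{(A_i,B_i)\in\mathcal F(r_i,\theta_i)}\ \frac12\max\Big\{\sum_ig_iA_i,\ \sum_ig_iB_i\Big\},\label{Etau}\\
\Lambda(\kappa)&=\sup\big\{\tau>0:E(\tau)\ge\max\{\kappa,\tau\}\big\}.\label{Lam}
\end{align}
\end{definition}

A pair $(A,B)$ describes a set of messages that an agent must send with probability at least about $e^{-\lambda^2A/2}$ under one label and $e^{-\lambda^2B/2}$ under the next. Type (i) is forced by the noise alone. Types (ii) and (iii) are forced by keeping the loss below $e^{-\lambda^2r^2/2}$. The sets $\mathcal F(r,\theta)$ grow with $r$, so $E$ is nonincreasing. So is $\Lambda$.

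\begin{theorem}\label{main}
In the above regime, suppose $-\frac1\rho\log D_S\to\kappa\in[0,G/8)$. Then
\[
\Lambda(\kappa+)\le\liminf_{\rho\to\infty}\frac1\rho\log\frac1\Delta\le\limsup_{\rho\to\infty}\frac1\rho\log\frac1\Delta\le\Lambda(\kappa).
\]
In particular, $\Delta=e^{-\rho\Lambda(\kappa)+o(\rho)}$ whenever $\Lambda$ is continuous at $\kappa$.
\end{theorem}
\begin{proof}
The first inequality follows from Theorem \ref{ach} below. For the last, see Appendix \ref{AppC}.
\end{proof}

The converse begins with a quantitative form of an observation in \cite{Shi}, namely that good reconstruction limits semantic errors. The error bound given there is of order $1/\rho$. Lemma \ref{err} shows that a code of sum rate $R_0+\delta$ allows the label to be decided with error at most $8M\delta+e^{-\rho G/8+o(\rho)}$.

The main step is Lemma \ref{rigid}. It shows that each agent of a nearly optimal code acts like an additive Gaussian test channel, even on exponentially rare inputs. A Gaussian approximation of a different kind, for random spherical codes, was obtained by Kipnis and Reeves \cite{KR}.

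\subsection{Detecting First Versus Compressing First}
\begin{corollary}\label{cor1}
Let $\Lambda_0=\frac18\max\{g_*,\Gamma\}$.
\begin{enumerate}[a)]
\item $\Lambda(\kappa)=\Lambda_0$ for $0\le\kappa\le\Lambda_0$. In particular, $\Delta=e^{-\rho\Lambda_0+o(\rho)}$ for every fixed $D_S>0$.
\item If $\Gamma>g_*$, then $E(g_*/8)>\Gamma/8$, and $\Lambda(\kappa)=g_*/8$ for $\Gamma/8<\kappa<E(g_*/8)$. Thus $\Lambda$ jumps at $\Gamma/8$.
\item $\Lambda(\kappa)\ge\frac{3-2\sqrt2}{4}\min_ig_i$ for all $0\le\kappa<G/8$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor2}
Let $L$ be even, $g_i=1$ and $\theta_i=\theta$. For $w>1$, put
\[
\kappa_w=\frac L4\left[(1-\theta)\frac{1+w^2}{(1+w)^2}+\theta\frac{(w-1)^2}{w^2}\right],\qquad
\tau_w=\frac12\left[\frac{1-\theta}{(1+w)^2}+\frac{\theta}{w^2}\right].
\]
Each $\kappa\in(L(1-\theta)/8,L/8)$ equals $\kappa_w$ for exactly one $w$, and $\Lambda(\kappa)=\min\{1/8,\tau_w\}$.
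\end{corollary}
\begin{proof}
See Appendix \ref{AppD} for both corollaries.
\end{proof}

Section \ref{S4} shows that $g_*/8$ is attained when the best agent sends its hard decision, and $\Gamma/8$ when no agent does. For identical agents and fixed $D_S$, detecting first is therefore exponent-optimal if $L(1-\theta)\le1$, and compressing first is exponent-optimal if $L(1-\theta)\ge1$. No block code has a better exponent than the better of the two.

\begin{example}
Let $L=4$, $g_i=1$ and $\theta=1/2$. Then $\Lambda=1/4$ for $\kappa\le1/4$. It drops to $1/8$ just above $\kappa=1/4$ and stays there until $\kappa\approx0.346$. It then decreases continuously, passes through $\Lambda(29/72)=13/144$, and tends to about $0.053$ as $\kappa\uparrow1/2$. By comparison, a vote among four hard decisions has semantic exponent only $1/4$.
\end{example}

\subsection{Many Agents at a Fixed SNR}
\begin{theorem}\label{many}
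Fix $M$, $\bm\omega$, $\sigma_i=\sigma$ and $\theta_i=\theta$, and put $\kappa_{\mathrm c}=(1-\theta)/(8\sigma^2)$. Let $L\to\infty$ and $-\frac1L\log D_S\to\kappa$.
\begin{enumerate}[a)]
\item If $0\le\kappa<\kappa_{\mathrm c}$, then $\Delta=e^{-L\kappa_{\mathrm c}+o(L)}$, and compressing first attains this exponent.
\item If $\kappa_{\mathrm c}<\kappa<1/(8\sigma^2)$, then $0<\liminf\Delta/L\le\limsup\Delta/L<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{AppE}.
\end{proof}

By Proposition \ref{joint}, a joint encoder needs the same rate in both cases. The threshold is caused entirely by the separation of the agents.

\section{Coding Scheme Attaining the Exponents}\label{S4}
\subsection{Gaussian Test Channels with Tags}
Let $Z_i$ be independent standard Gaussian test-channel noises. With $a_i,b_i,\bm\xi_i$ as in Definition \ref{defF}, put
\[
\bm\Pi_i=(V_i,V_i')=(a_iY_i+b_iZ_i,\ b_iY_i-a_iZ_i).
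\]
Given $S$, the $\bm\Pi_i$ are independent with laws $\N(\lambda_iS\bm\xi_i,\mathbf I_2)$. Also $Y_i=a_iV_i+b_iV_i'$. Agent $i$ uses the test channel $U_i=(V_i,\Psi_i)$, where the \emph{tag} $\Psi_i$ is a discrete function of $\bm\Pi_i$.

\begin{lemma}\label{tag}
Let $n=\rho$ in the regime of Theorem \ref{main}, or $n=L$ in that of Theorem \ref{many}. Suppose some decision $\hat S(\bm U)$ errs with probability at most $e^{-n\gamma+o(n)}$, where $\gamma>0$. Then there are codes that meet the MSE constraints, have semantic distortion at most $e^{-n\gamma+o(n)}$, and have sum rate at most
\[
R_0+\sum_iH(\Psi_i|V_i,S)+e^{-n\gamma+o(n)}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppF}.
\end{proof}

\textbf{Compressing first.} Take all tags constant. A decision from $\bm V$ errs with probability at most $2Q(\sqrt{\rho\Gamma}/2)$, so both exponents are at least $\Gamma/8$.

\textbf{Detecting first.} Let an agent with $g_i=g_*$ take as its tag the label nearest to $X_i$, and let the other tags be constant. This tag differs from $S$ with probability at most $p=2Q(\sqrt{\rho g_*}/2)$, and $H(\Psi_i|S)\le F(p)$. Both exponents are at least $g_*/8$. This is the idea of \cite{Shi}, applied at one agent.

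\subsection{The General Scheme}
Fix $\tau>0$. For agent $i$, let $\Omega_i=\bigcup_{j\in\mathbb Z}\mathcal O_j$, formed with $r_i=\sqrt{2\tau/g_i}$ and $\bm\xi_i$. A \emph{fiber} is either a connected component of the intersection of $\Omega_i$ with a vertical line, or a single point outside $\Omega_i$.
\begin{itemize}
\item If $\bm\Pi_i/\lambda_i\in\Omega_i$, the tag is $(0,j)$, where $j$ is the least index of a disc that meets the fiber of $\bm\Pi_i/\lambda_i$.
\item Otherwise the tag is $(1,\lfloor V_i'\rfloor)$.
\end{itemize}
The \emph{cell} of agent $i$ is the set of values of $\bm\Pi_i$ consistent with $U_i$. Let $d_{i,\ell}$ be its distance from $\lambda_i\ell\bm\xi_i$. The decoder chooses the label $\hat S$ that minimizes $\sum_id_{i,\ell}^2$.

When $r_i\le1/2$ the discs are disjoint, so a tag of the first kind is a hard decision. When $r_i>1/2$, the agent withholds its decision on vertical lines where the discs overlap.

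\begin{theorem}\label{ach}
In the regime of Theorem \ref{main}, this scheme yields codes that meet the MSE constraints, have semantic distortion at most $e^{-\rho E(\tau)+o(\rho)}$, and have sum rate at most $R_0+e^{-\rho\min\{\tau,E(\tau)\}+o(\rho)}$.
\end{theorem}
\begin{proof}
See Appendix \ref{AppF}.
\end{proof}

If $\kappa'>\kappa$ and $E(\tau)\ge\max\{\kappa',\tau\}$, these codes satisfy \eqref{constraints} for large $\rho$, with loss exponent at least $\tau$. This proves the first inequality of Theorem \ref{main}.

\section{Conclusion}\label{S5}
For independent noises and distortions below the noise variances, we found the high-SNR exponent of the price of separate encoding, away from its jumps. Under a mild semantic requirement, the comparison of $g_*$ with $\Gamma$ decides whether to detect first. For many identical agents, the Gaussian test channel marks the largest semantic exponent available at sublinear loss. The results do not cover subexponential factors, the behavior exactly at a jump, or correlated noises.

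\appendices
\section{Two Bounds for Arbitrary Block Codes}\label{AppA}
Fix a code that meets \eqref{constraints} with sum rate $R_0+\delta$. Let $T$ be uniform on $\{1,\dots,k\}$ and independent of the sources. Write $S$, $\bm Y$ and $\hat{\bm Y}$ for the symbols at time $T$. Let $P_e$ be the least error probability in deciding $S$ from $(\bm C,T)$. The entropy of a distribution is at least one minus its largest mass, so
\begin{equation}\label{PeDS}
P_e\le H(S|\bm C,T)\le D_S.
\end{equation}
We will also use the standard inequality
\begin{equation}\label{hell}
\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\KL(P\|P').
\end{equation}

\begin{lemma}\label{err}
$P_e\le8M(\delta+q_0)$, where $q_0=Q(\|\bm\lambda\|/2-1)$.
\end{lemma}
\begin{proof}
Let $\PP'$ keep the law of $(\bm C,T)$ and draw $\bm Y$ from $\N(\hat{\bm Y},\mathrm{diag}\{\theta_i\})$. For the laws of $(\bm C,T,\bm Y)$, the MSE constraints give
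\[
\KL(\PP\|\PP')\le-h(\bm Y|\bm C,T)+\frac12\sum_i\log(2\pi e\theta_i)=I(\bm Y;\bm C|T)-R_0\le\delta.
\]
By \eqref{hell}, every event satisfies $\PP\le2\PP'+2\delta$ and $\PP'\le2\PP+2\delta$.

The rule $\pi$ compares $\bar Y=\langle\bm Y,\bm\lambda\rangle/\|\bm\lambda\|$ with the thresholds $t_\ell=(\ell+\frac12)\|\bm\lambda\|$, $1\le\ell<M$. We have $\PP\{|\bar Y-t_\ell|\le1\}\le q_0$ and $\PP\{\pi(\bm Y)\ne S\}\le2q_0$.

Under $\PP'$, given $(\bm C,T)$, the variable $\bar Y$ is Gaussian with variance at most one. If $\pi(\bm Y)\ne\pi(\hat{\bm Y})$, some threshold lies between $\bar Y$ and its conditional mean. By log-concavity, $Q(z+1)\le Q(z)/2$ for $z\ge0$. So at least half of the mass beyond a threshold lies within distance one of it. Hence
\[
\PP'\{\pi(\bm Y)\ne\pi(\hat{\bm Y})\}\le2\sum_\ell\PP'\{|\bar Y-t_\ell|\le1\}\le4(M-1)(q_0+\delta).
\]
Therefore $\PP\{\pi(\hat{\bm Y})\ne S\}\le2q_0+2\delta+8(M-1)(q_0+\delta)$.
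\end{proof}

Next consider one agent with parameters $\lambda,\theta$. A \emph{channel} $f$ gives the probability $f_u(y)$ of output $u$, from a finite set, at input $y$. For the input $Y\sim\N(\lambda\ell,1)$, let $P_\ell$ be the law of the output $U$, and let $\mu_\ell(u)=\E[Y|U=u]$. Outputs of probability zero are discarded. The \emph{defect} of $f$ at $\ell$ is
\begin{align}
\df_\ell(f)&=\sum_uP_\ell(u)\,\KL\big(P_{Y|U=u}\,\|\,\N(\mu_\ell(u),\theta)\big)\notag\\
&=I(Y;U)-\frac12\log\frac1\theta+\frac{\E(Y-\mu_\ell(U))^2-\theta}{2\theta}.\label{defect}
\end{align}

Following \cite{BZV}, we condition on $W=(T,(S_t)_{t\ne T})$, which is independent of $(S,\bm Y)$. Given $W$, the observations at times other than $T$ are independent across agents and independent of $(S,\bm Y)$. Thus the $C_i$ arise from the $Y_i$ through independent channels $f^{i,W}$. Denote their output laws by $P_\ell^{i,W}$. Revealing $W$ can only reduce the error, so
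\begin{equation}\label{genie}
P_e\ge\min\{\omega_1,\omega_2\}\ \E\sum_{\bm u}\min_{\ell\in\{1,2\}}\prod_iP^{i,W}_\ell(u_i).
\end{equation}

\begin{lemma}\label{single}
$\sum_i\sum_\ell\omega_\ell\,\E\,\df_\ell(f^{i,W})\le\delta+H(S|\bm C,T)$.
\end{lemma}
\begin{proof}
We split the rate as in \cite{Oohama}:
\[
k(R_0+\delta)\ge H(\bm C)=I(S^k;\bm C)+\sum_iI(Y_i^k;C_i|S^k).
\]
The $S_t$ are independent, and so are the $Y_{i,t}$ given $S^k$. Hence
\[
R_0+\delta\ge H(S)-H(S|\bm C,T)+\sum_iI(Y_i;C_i|S,W).
\]
By conditional independence, $\E[Y_i|C_i,S,W]=\E[Y_i|\bm C,S,W]$, and this estimate has MSE at most $\theta_i$. So the last term of \eqref{defect} has nonpositive average over $(S,W)$. Now use \eqref{R0} and $H(S|\bm Y)\ge0$.
\end{proof}

\section{Rigidity of Channels with Small Defect}\label{AppB}
By translation, two adjacent labels may be called $0$ and $1$.

\begin{lemma}\label{rigid}
Fix $r>0$, $\theta\in(0,1)$ and $(A,B)\in\mathcal F(r,\theta)$. There is a constant $K$ with the following property. If $\lambda\ge K$ and a channel satisfies $\df_0(f),\df_1(f)\le e^{-\lambda^2r^2/2}$, then some probability distribution $\nu$ on its outputs satisfies, for all $u$,
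\[
P_0(u)\ge e^{-\lambda^2A/2-K\lambda}\nu(u),\qquad P_1(u)\ge e^{-\lambda^2B/2-K\lambda}\nu(u).
\]
\end{lemma}
\begin{proof}
All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $f$ and $u$. The reflection $y\mapsto\lambda-y$ handles swapped pairs. For an interval $J$, write $f_u(J)=\int_Jf_u(y)\,dy$. For type (i), take $\nu(u)=f_u([\lambda x,\lambda x+1])$ and bound the two input densities from below on this interval. It remains to treat types (ii) and (iii), with the point $(p,q)$ of Definition \ref{defF}.

\emph{Step 1: Gaussian approximations of $f_u$.} Let $v=b^2/a^2$. Bayes' rule for Gaussians reads
\begin{equation}\label{bayes}
\phi(y-z)\phi_v(y-m)=\phi_{1/a^2}(m-z)\,\phi_\theta(y-a^2m-b^2z).
\end{equation}
For $s\in\{0,1\}$, define $m_{s,u}$, $c_{s,u}$ and $\tilde f_{s,u}$ by
\[
\mu_s(u)=a^2m_{s,u}+b^2\lambda s,\quad P_s(u)=c_{s,u}\phi_{1/a^2}(m_{s,u}-\lambda s),\quad \tilde f_{s,u}(y)=c_{s,u}\phi_v(y-m_{s,u}).
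\]
Then
\begin{equation}\label{ftilde}
\phi(y-\lambda s)\tilde f_{s,u}(y)=P_s(u)\phi_\theta(y-\mu_s(u)).
\end{equation}
So \eqref{hell} gives $\sum_u\int(f_u^{1/2}-\tilde f_{s,u}^{1/2})^2\phi(y-\lambda s)\,dy\le\df_s(f)$. Let $z$ be fixed, and let $J$ be a unit interval within distance $O(1)$ of $\lambda z$. Restricting the integral to $J$ and using the triangle inequality in $L^2(J)$, we get
\begin{equation}\label{local}
\sum_u\Big(f_u(J)^{1/2}-\tilde f_{s,u}(J)^{1/2}\Big)^2\le e^{-\lambda^2[r^2-(z-s)^2]/2+O(\lambda)}.
\end{equation}
From now on, write $c_u=c_{0,u}$ and $m_u=m_{0,u}$. We call $c_u$ the \emph{weight} of $u$.

\emph{Step 2: outputs with prescribed centers.} Let $x=p/a\in[0,r)$ and $J_0=[\lambda x,\lambda x+1]$. We have $\sum_uf_u(J)=1$ for every unit interval. Hence \eqref{local} gives
\[
\sum_u\tilde f_{0,u}(J)=1+o(1)\qquad\text{for }J=J_0-1,\ J_0,\ J_0+1.
\]
Let $\mathcal A=\{u:|m_u-\lambda x|\le2+3v\}$. For $u\notin\mathcal A$ and $y\in J_0$, moving $y$ one unit towards $m_u$ multiplies $\phi_v(y-m_u)$ by at least $e^3>20$. The outputs outside $\mathcal A$ therefore contribute at most $(2+o(1))/20$ to the sum for $J_0$. Since $\tilde f_{0,u}(J_0)\le c_u$, the set $\mathcal A$ has weight at least $3/4$ for large $\lambda$. By the definition of $c_u$,
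\begin{equation}\label{P0}
P_0(u)=c_ue^{-\lambda^2p^2/2+O(\lambda)},\qquad u\in\mathcal A.
\end{equation}

\emph{Step 3: type (ii).} Put $z=ap+bq$ and $t=aq-bp$. Direct calculation gives
\begin{equation}\label{rot}
(z-x)^2/v=t^2,\qquad (z-s)^2+t^2=\|(p,q)-s\bm\xi\|^2.
\end{equation}
Let $J$ be either $J_1=[\lambda z,\lambda z+1]$ or $J_2=J_1+2$. For $u\in\mathcal A$,
\begin{equation}\label{size}
\tilde f_{0,u}(J)=c_ue^{-\lambda^2t^2/2+O(\lambda)}.
\end{equation}
Call two nonnegative numbers \emph{comparable} if each is at most four times the other. If $\alpha,\beta$ are not comparable, then $(\sqrt\alpha-\sqrt\beta)^2\ge\max\{\alpha,\beta\}/4$. By \eqref{local}, \eqref{rot} and \eqref{size}, those $u\in\mathcal A$ for which $f_u(J)$ and $\tilde f_{0,u}(J)$ are not comparable have total weight at most
\[
e^{-\lambda^2[r^2-p^2-q^2]/2+O(\lambda)}=o(1).
\]
Remove them from $\mathcal A$, for both choices of $J$. Each remaining $u$ satisfies
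\begin{equation}\label{P1a}
P_1(u)\ge f_u(J_1)\min_{y\in J_1}\phi(y-\lambda)\ge c_ue^{-\lambda^2[(a-p)^2+(b-q)^2]/2-O(\lambda)}.
\end{equation}

\emph{Step 4: type (iii).} Now also $(p,q)\in\mathcal O_1$. For the remaining $u$, the estimate \eqref{size} holds with $f_u(J)$ on the left. Apply \eqref{local} with $s=1$. As in Step 3, after removing weight $o(1)$, the numbers $f_u(J)$ and $\tilde f_{1,u}(J)$ are comparable for both intervals. Then $\tilde f_{1,u}(J)/\tilde f_{0,u}(J)\in[1/16,16]$.

The function $\log(\tilde f_{1,u}/\tilde f_{0,u})$ is affine. By the mean value theorem, its absolute value is at most $\log16$ at a point of $J_1$ and at a point of $J_2$. These points are at least one apart. So its slope is $O(1)$, and it is $O(\lambda)$ on the unit interval $J_3$ centered at $a^2m_u+b^2\lambda$. By \eqref{ftilde} and \eqref{bayes},
\begin{align}
P_1(u)&\ge\int_{J_3}\phi(y-\lambda)\tilde f_{1,u}(y)\,dy\ge e^{-O(\lambda)}\int_{J_3}\phi(y-\lambda)\tilde f_{0,u}(y)\,dy\notag\\
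&\ge e^{-O(\lambda)}c_u\phi_{1/a^2}(m_u-\lambda)\ge c_ue^{-\lambda^2(a-p)^2/2-O(\lambda)}.\label{P1b}
\end{align}

For either type, the remaining set has weight at least $1/2$. Let $\nu(u)$ be proportional to $c_u$ on this set and zero elsewhere, so that $c_u\ge\nu(u)/2$. Then \eqref{P0}, together with \eqref{P1a} or \eqref{P1b}, proves the lemma.
\end{proof}

\section{Proof of the Converse in Theorem \ref{main}}\label{AppC}
Appendix \ref{AppD} shows directly from Definition \ref{defF} that $0<\Lambda(\kappa)\le\Lambda_0$. Also $\Lambda_0<G/8$, because $L\ge2$ and $\theta_i>0$.

Suppose the limit superior exceeds $\Lambda(\kappa)$. Then we can choose $\Lambda(\kappa)<\tau<\tau'<G/8$ and, along a sequence $\rho\to\infty$, codes that meet \eqref{constraints} with $\delta\le e^{-\rho\tau'}$. For large $\rho$, Lemma \ref{err} and \eqref{PeDS} give
\begin{equation}\label{upper}
P_e\le\min\{D_S,\ 16Me^{-\rho\tau'}\}.
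\end{equation}
Hence $H(S|\bm C,T)\le F(16Me^{-\rho\tau'})=e^{-\rho\tau'+o(\rho)}$. By Lemma \ref{single} and Markov's inequality, with probability at least $1/2$ over $W$,
\[
\df_\ell(f^{i,W})\le e^{-\rho\tau}=e^{-\lambda_i^2r_i^2/2}\qquad\text{for all }i\text{ and }\ell.
\]

Fix any pairs $(A_i,B_i)\in\mathcal F(r_i,\theta_i)$. For each such $W$, apply Lemma \ref{rigid} to every agent, with labels $1$ and $2$. The product of the resulting distributions $\nu_i$ sums to one, so \eqref{genie} yields
\[
P_e\ge\exp\Big(-\frac\rho2\max\Big\{\sum_ig_iA_i,\sum_ig_iB_i\Big\}-O(\sqrt\rho)\Big).
\]
Compare this with \eqref{upper}, let $\rho\to\infty$, and then take the infimum over the pairs. We obtain $E(\tau)\ge\max\{\kappa,\tau'\}\ge\max\{\kappa,\tau\}$. This contradicts $\tau>\Lambda(\kappa)$.\qed

\section{Proofs of Corollaries \ref{cor1} and \ref{cor2}}\label{AppD}
Every pair in $\mathcal F(r,\theta)$ has $A+B\ge a^2/2$. Bounding the maximum in \eqref{Etau} by the average gives $E(\tau)\ge\Gamma/8$. If $\tau>g_*/8$, every $r_i$ exceeds $1/2$, and the point $\bm\xi_i/2$ gives the type (iii) pair $(a_i^2/4,a_i^2/4)$. Thus
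\begin{equation}\label{flat}
E(\tau)=\Gamma/8\qquad\text{for }\tau>g_*/8.
\end{equation}
At $\tau=g_*/8$, the best agent has $r=1/2$. It has no pair of type (iii), and each of its pairs has $\max\{A,B\}\ge1/4$. So $E(g_*/8)\ge g_*/8$. It follows that $E(\Lambda_0)\ge\Lambda_0$, while $E(\tau)<\tau$ for $\tau>\Lambda_0$. This proves Corollary \ref{cor1}a).

For the same agent, type (i) has $A+B\ge1/2>a^2/2$. In type (ii), $A+B=a^2/2$ would require $(p,q)=(a/2,b)$, which lies outside the closed disc of radius $1/2$. By compactness, $\inf(A+B)>a^2/2$. Hence $E(g_*/8)>\Gamma/8$, and \eqref{flat} gives b).

If $r\le1-1/\sqrt2$, type (iii) is absent and type (ii) has $B\ge(1-r)^2\ge1/2$. All pairs then have $A+B\ge1/2$. So $E(\tau)\ge G/8\ge\tau$ at $\tau=\frac12(1-1/\sqrt2)^2\min_ig_i$, which is c).

For Corollary \ref{cor2}, give a pair to half of the agents and its swap to the others. This shows that $E(\tau)=\frac L4\inf(A+B)$. As $w$ runs over $(1,\infty)$, $\kappa_w$ increases strictly from $L(1-\theta)/8$ to $L/4$, and $\tau_w$ decreases strictly from $(1+3\theta)/8$ to $0$.

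Let $\tau=\tau_w\le1/8$, so that $r^2=2\tau_w\le1/4$ and type (iii) is absent. The convex function $p^2+(a-p)^2+(b-q)^2$ is minimized over the closed disc at
\[
p=\frac a{1+w},\qquad q=\frac bw.
\]
Indeed, this boundary point satisfies the Karush--Kuhn--Tucker conditions with multiplier $w-1>0$. It also has $0<p<ar$. Taking type (i) into account, $E(\tau_w)=\min\{L/8,\kappa_w\}$. Finally, $E(\tau)\ge1/8\ge\tau$ for $\tau\le1/8$, and \eqref{flat} excludes $\tau>1/8$ when $\kappa>\Gamma/8$. The formula follows.\qed

\section{Proof of Theorem \ref{many}}\label{AppE}
With constant tags, a decision from $\bm V$ errs with probability at most $2Q(\sqrt La\lambda/2)\le e^{-L\kappa_{\mathrm c}}$. Lemma \ref{tag} gives the upper bound in a). For the upper bound in b), use the same scheme with a fixed $\theta'\in(0,\theta)$ such that $(1-\theta')\lambda^2/8>\kappa$. The lower bounds need rigidity at fixed $\lambda$.

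\begin{lemma}\label{soft}
Fix $\lambda$ and $\theta$. For a channel $f$, let $\nu$ be the output law for the input $\N(\lambda/2,1)$. For every $\eta>0$ there is a constant $K_\eta$ such that, for all $f$ and $s\in\{0,1\}$,
\[
\KL(\nu\|P_s)\le\kappa_{\mathrm c}+\eta+K_\eta\df_s(f),\qquad \sum_u\nu(u)\log^2\frac{\nu(u)}{P_s(u)}\le1+e^{\lambda^2/4}.
\]
\end{lemma}
\begin{proof}
By symmetry, take $s=0$ and $Y\sim\N(0,1)$. Put $\zeta(y)=e^{\lambda y/2-\lambda^2/8}$ and $\Xi=\nu(U)/P_0(U)=\E[\zeta(Y)|U]$. Then $\E\Xi^2\le e^{\lambda^2/4}$. The second bound follows from $x\log^2x\le1+x^2$.

By data processing, $\KL(\nu\|P_0)\le\lambda^2/8$ for every channel. It therefore suffices to show that $\KL(\nu\|P_0)\to\kappa_{\mathrm c}$ along any sequence of channels with $\df_0\to0$.

Let $Y'=\mu_0(U)+bN$, with $N$ an independent standard Gaussian. By Pinsker's inequality, the total variation distance between $(U,Y)$ and $(U,Y')$ tends to zero. Characteristic functions then show that $\mu_0(U)$ converges in law to $\N(0,a^2)$. Put
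\[
\Xi'=\E[\zeta(Y')|U]=e^{\lambda\mu_0(U)/2-\kappa_{\mathrm c}}.
\]
If $\zeta$ is truncated at a fixed level, the two conditional expectations differ by $o(1)$ in $L^1$. As the level grows, the truncation errors tend to zero in probability, uniformly along the sequence. For $\Xi$ this holds because $\zeta(Y)$ is integrable, and for $\Xi'$ because $\mu_0(U)$ is tight. So $\Xi-\Xi'\to0$ in probability, and $\Xi$ converges in law to $\exp(\sqrt{2\kappa_{\mathrm c}}N-\kappa_{\mathrm c})$. The bound on $\E\Xi^2$ makes $\Xi\log\Xi$ uniformly integrable. Hence $\KL(\nu\|P_0)=\E[\Xi\log\Xi]\to\kappa_{\mathrm c}$.
\end{proof}

Consider codes with $\delta=o(L)$ along some sequence $L\to\infty$. By Lemma \ref{single}, the bound $H(S|\bm C,T)\le\log M$ and Markov's inequality, the defects sum to $o(L)$ with probability at least $1/2$ over $W$. For such $W$, let $\nu_i$ be given by Lemma \ref{soft}, translated to labels $1$ and $2$. For large $L$,
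\[
\sum_i\KL(\nu_i\|P_\ell^{i,W})\le L(\kappa_{\mathrm c}+2\eta),\qquad \ell=1,2.
\]
We now change measure as in \cite{SGB}. Under $\prod_i\nu_i$, both log-likelihood ratios have variance $O(L)$. By Chebyshev's inequality, on a set of $\bm u$ of $\prod_i\nu_i$-probability at least $1/2$,
\[
\min_{\ell\in\{1,2\}}\prod_iP^{i,W}_\ell(u_i)\ge e^{-L(\kappa_{\mathrm c}+3\eta)}\prod_i\nu_i(u_i).
\]
Since $\eta$ is arbitrary, \eqref{genie} gives
\begin{equation}\label{PeL}
P_e\ge e^{-L\kappa_{\mathrm c}-o(L)}.
\end{equation}
In Lemma \ref{err}, $q_0=e^{-L\lambda^2/8+o(L)}$ is exponentially smaller than this. Thus $\delta\ge e^{-L\kappa_{\mathrm c}-o(L)}$, which completes a). If $\kappa>\kappa_{\mathrm c}$, then \eqref{PeL} contradicts \eqref{PeDS}. So no subsequence has $\Delta=o(L)$, which completes b).\qed

\section{Proofs of Lemma \ref{tag} and Theorem \ref{ach}}\label{AppF}
\begin{proof}[Proof of Lemma \ref{tag}]
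Let $p=e^{-n\gamma+o(n)}$ bound the error probability. We have $I(Y_i;V_i|S)=\frac12\log(1/\theta_i)$ and $H(S|\bm Y)\le F(p)$. By \eqref{R0},
\[
I(\bm Y;\bm U)\le R_0+F(p)+\sum_iH(\Psi_i|V_i,S).
\]
Logarithmic loss at most $F(p)$ is attained from $\hat S$. Take $\hat Y_i=a_iV_i+\theta_i\lambda_i\hat S$, so that
\[
Y_i-\hat Y_i=b_i(V_i'-b_i\lambda_iS)+\theta_i\lambda_i(S-\hat S).
\]
The first term is $\N(0,\theta_i)$, so the event $\{\hat S=S\}$ contributes at most $\theta_i$ to the MSE. For every fixed $m$, the $L^m$ norm of $Y_i-\hat Y_i$ is $O(\sqrt n)$. By H\"older's inequality with $m$ arbitrarily large, the event $\{\hat S\ne S\}$ contributes at most some $\epsilon=e^{-n\gamma+o(n)}$.

To remove this excess, use uniform scalar quantizers of step $b_i$ as the test channels for a fraction $2\epsilon/\min_i\theta_i$ of the time. They have MSE at most $\theta_i/4$ and sum rate $O(L)$, and logarithmic loss $\log M$ is attainable with them. The average MSE is now strictly below $\theta_i$. The sum rate and the logarithmic loss increase by at most $e^{-n\gamma+o(n)}$. Proposition \ref{BT} completes the proof.
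\end{proof}

The next lemma shows that Definition \ref{defF} accounts for every fiber.

\begin{lemma}\label{geom}
For every fiber $I$ and distinct integers $\ell,\ell'$, some $(A,B)$ in the closure of $\mathcal F(r,\theta)$ satisfies $A\le\mathrm{dist}(I,\ell\bm\xi)^2$ and $B\le\mathrm{dist}(I,\ell'\bm\xi)^2$.
\end{lemma}
\begin{proof}
Call the two distances $\alpha$ and $\beta$. The set $\mathcal F$ is closed under swaps, and $\Omega$ is invariant under translation by $\bm\xi$ and under negation. So we may assume $\alpha\le\beta$, $\ell=0$ and $\ell'\ge1$.

If $\alpha\ge1/2$, use $(1/4,1/4)$. If $\alpha<1/2$ and $I$ is a point, then $\beta\ge1-\alpha$, and we use type (i) with $x=\alpha$. Otherwise $I\subset\Omega$ contains a point whose nearest center is the origin. That point lies in $\mathcal O_0$. So $I$ contains a vertical chord of $\mathcal O_0$, at abscissa $\pm p$ with $p=\alpha$. There are three cases.
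\begin{enumerate}[A)]
\item $r\le1/2$ and $p\ge ar$. The discs are disjoint, so $I$ is the chord and $\beta\ge1-r$. Use $(a^2r^2,(1-r)^2)$, which is the limit of type (ii) at the points $x\bm\xi$ as $x\uparrow r$.
\item $r>1/2$ and $p\ge a/2$. Use the type (iii) pair $(a^2/4,a^2/4)$.
\item $p<a\min\{r,1/2\}$. Every center other than the origin is at horizontal distance at least $a-p>p$ from $I$. Put $h=\sqrt{r^2-p^2}$. If $h\ge b$, or if the vertical line at abscissa $p$ meets $\mathcal O_0\cap\mathcal O_1$, then $(p^2,(a-p)^2)$ lies in the closure of $\mathcal F$, and we use it.

Otherwise $h<b$ and $(p,h)\notin\mathcal O_1$. Consider the upper endpoint $(\pm p,h)$ of the chord. Its distance from $j\bm\xi$ is at least $\|(p,h)-\bm\xi\|\ge r$ for $j\ge1$, and at least $\|(p,h)\|=r$ for $j\le0$. It lies outside $\Omega$, so $I$ stays below height $h$. Hence $\beta^2\ge(a-p)^2+(b-h)^2$, and we use the limit of type (ii) as $q\uparrow h$.\qedhere
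\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{ach}]
We first bound the entropy of the tags. The event $\mathcal E_i=\{\|\bm\Pi_i-\lambda_iS\bm\xi_i\|\ge\lambda_ir_i\}$ has probability $e^{-\rho\tau}$. Outside it, $\bm\Pi_i/\lambda_i\in\mathcal O_S$, so $\Psi_i$ is a function of $(V_i,S)$. Given $V_i$ and $\lfloor V_i'\rfloor$, the tag has at most $2r_i/a_i+2$ possible values. Given $\mathcal E_i$ and $S$, the second moment of $V_i'-b_i\lambda_iS$ is at most $2\rho\tau+2$, so $\lfloor V_i'\rfloor$ has conditional entropy $O(\log\rho)$. Therefore
\[
H(\Psi_i|V_i,S)\le H_2(e^{-\rho\tau})+e^{-\rho\tau}O(\log\rho)=e^{-\rho\tau+o(\rho)}.
\]

Next we bound the error probability. Every cell is either $\lambda_i$ times a fiber, or lies within distance one of $\lambda_i$ times a one-point fiber. By Lemma \ref{geom}, the triangle inequality in $\mathbb R^L$ and \eqref{Etau}, any two distinct labels satisfy
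\[
\max\Big\{\sum_id_{i,\ell}^2,\ \sum_id_{i,\ell'}^2\Big\}^{1/2}\ge\sqrt{2\rho E(\tau)}-\sqrt L.
\]
If $\hat S\ne S$, take $\ell=S$ and $\ell'=\hat S$. The sum for $S$ is the larger one. Since $\bm\Pi_i$ lies in its cell, this sum is at most $\sum_i\|\bm\Pi_i-\lambda_iS\bm\xi_i\|^2$, which is chi-square with $2L$ degrees of freedom. Thus $\PP\{\hat S\ne S\}\le e^{-\rho E(\tau)+o(\rho)}$. Apply Lemma \ref{tag} with $\gamma=E(\tau)\ge\Gamma/8>0$.
\end{proof}

\end{document}
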